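\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\abs}{\operatorname{abs}}

\begin{document}
\title{Note on over-relaxed diffusion sequences of polylogarithmic load for substochastic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the diffusion operators of a nonnegative $N\times N$ matrix $P$ can solve $X=PX+B$ when the nodes and the step sizes are fixed before $B$ is known. We assume only that $P$ does not increase some weighted total of the fluid. We construct a sequence that diffuses each node $O(\log^5N\,\log(N/\varepsilon))$ times and reduces the residual of every solvable system by a factor $\varepsilon$. The bound does not depend on the degrees, the weights or the spectral gap, and $P$ may be nonsymmetric, periodic, reducible or of spectral radius one. The step sizes may be large, and we show that this is necessary. The bound counts diffusions in exact arithmetic and excludes the preparation of the sequence from $P$.
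\end{abstract}

\section{Introduction}\label{sec:intro}
The D-iteration \cite{hong} solves the equation
\begin{equation}\label{eq:main}
X=PX+B
\end{equation}
by diffusing the residual fluid of one node at a time. Hong and Burnside \cite{hb} wrote it as a product of elementary operators, each given by a node $i_n$ and a step $\alpha_n\ge0$. They proved that for positive fluid and steps at most $1$, larger steps are better. For the eigenvector algorithm DI$+$ \cite{dip}, they observed that some sequences oscillate and that the best one may have to move fluid of both signs.

We ask how good a sequence can be. We require one sequence to work for all $B$, since otherwise the steps could encode the solution. The answer (Theorem~\ref{th:main}) covers the whole class considered in \cite{hb}, the nonnegative matrices that do not increase a weighted total of the fluid. With unrestricted steps computed from $P$,
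$$
O\big(\log^5N\,\log(N/\varepsilon)\big)
$$
diffusions per node reduce the residual of every solvable system by a factor $\varepsilon$. In particular, the number of diffusions needed for personalized PageRank is bounded independently of the damping factor. If the spectral radius is below $1$ and the diagonal is zero, steps in $[0,2+\beta]$ suffice for any fixed $\beta>0$. The price is a factor logarithmic in $N$, in the conditioning and in the smallest weight (Theorem~\ref{th:core}). This is false for $\beta=0$ (Theorem~\ref{th:lower}).

Choosing the steps is a classical way to accelerate relaxation, as in SOR \cite{young} and scheduled Jacobi \cite{ym}; see \cite{ap} for gradient descent. The choice of nodes for Markov chains is studied in \cite{rlgl,agl}. The published worst-case bounds that we know for such methods grow at least as a power of the condition number or of $N$. Nearly linear time solvers exist for symmetric \cite{st} and directed \cite{ckk,ps} Laplacians, but they operate on auxiliary graphs or factorizations. Here the only operation is the diffusion along the links of $P$ with the weights of $P$, and the only state is the fluid and its history. Unlike those solvers, our construction does not come with nearly linear preprocessing (Remark~\ref{rem:prep}).

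The proof first shows that a rank-one correction with suitably connected supports costs a bounded number of diffusions per node. It then writes the identity, up to a martingale, as a sum of such corrections with little overlap. We borrow the divisible sandpile, or filling rule \cite{lp,lw}, exponential weights for load balancing \cite{aafpw}, and correlated sampling \cite{kt}. The use of conjugations and limits to compute without extra registers is in the spirit of \cite{bc,biz}.

\section{Notation}\label{sec:notation}
Throughout the paper:
\begin{itemize}
\item $P=(p_{ij})\in(\R^+)^{N\times N}$, with $N\ge2$ and spectral radius $\rho(P)$; there is a link $j\to i$ if $p_{ij}\neq0$;
\item $I_d$ is the identity and $A=I_d-P$;
\item $\delta_i$ is the $i$-th basis vector, $J_i=\delta_i\delta_i^\top$, and $\one=(1,\dots,1)^\top$;
\item for $v>0$, $\sigma_v(X)=\sum_iv_ix_i$ and $|X|_v=\sum_iv_i|x_i|$; we omit $v$ when $v=\one$;
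\item $\abs(T)$ is the entrywise absolute value of $T$, and $\|T\|$, the largest column sum of $\abs(T)$, is the operator norm for $|\cdot|$;
\item $C$ is an absolute constant, which may change from line to line.
\end{itemize}

Following \cite{hb}, $P$ is \emph{$\sigma_v$-decreasing} if $v^\top P\le v^\top$. Such a $v$ exists whenever $\rho(P)<1$, and whenever $P$ is irreducible with $\rho(P)=1$. The diffusion operators are $P_i^\alpha=I_d-\alpha AJ_i$. From $F_0=B$ and $H_0=0$, the fluid and the history evolve by
$$
F_n=P_{i_n}^{\alpha_n}F_{n-1},\qquad H_n=H_{n-1}+\alpha_nJ_{i_n}F_{n-1},
$$
so that $F_n=B-AH_n$.

A \emph{schedule} is a finite list of pairs $(i_n,\alpha_n)$ with $\alpha_n\ge0$. Its \emph{operator} is the product of the corresponding diffusion operators. Its \emph{load} is the largest number of occurrences of a node. Running a schedule of load $K$ uses each link at most $K$ times, as do $K$ products by $P$.

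A \emph{block} of a product is a product of consecutive factors. Suppose that all blocks of $T_1\cdots T_k$ have norm at most $\Omega\ge1$, and that each factor is changed by at most $\xi\le1/(k\Omega)$ in norm. Expanding the product shows that each block changes by at most
\begin{equation}\label{eq:pert}
\Omega\big((1+\Omega\xi)^k-1\big)\le2k\Omega^2\xi .
\end{equation}

Up to Theorem~\ref{th:core} we work under the assumption
\begin{equation}\tag{H}
\one^\top P\le\one^\top,\qquad\rho(P)<1,\qquad p_{ii}=0\ \text{ for all } i.
\end{equation}
We then put $\Lambda=\max(N,\|A^{-1}\|,1/p_{\min})$, where $p_{\min}$ is the smallest nonzero entry of $P$ (or $1$ if $P=0$).

\subsection{Diffusion operators and rank-one corrections}
Under (H), $E_i=AJ_i$ satisfies $E_i^2=E_i$. For real $s$ we define
$$
D_i(s)=I_d+(s-1)E_i,\qquad\text{so that}\qquad D_i(s)D_i(s')=D_i(ss').
$$
If $s\le1$, this is the diffusion with step $1-s$. If $s>1$, it is the product $D_i(-1)D_i(-s)$ of two diffusions.

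A node $r\in W$ is a \emph{source} of the set $W$ if every node of $W$ can be reached from $r$ by a path inside $W$. A node $r\in S$ is a \emph{sink} of $S$ if it can be reached from every node of $S$ by a path inside $S$.

\begin{theorem}\label{th:rank}
Assume (H). Let $r$ be a source of $W$ and a sink of $S$. Let $w$ and $a$ be real vectors supported on $W$ and on $S$ respectively, and let $\xi>0$. There is a schedule of load at most $30$, using only nodes of $W\cup S$, whose operator is within $\xi$ of
$$
I_d+Awa^\top .
$$
All its blocks have norm at most $\Gamma^C$, where $\Gamma=\max(\Lambda,|w|,|a|,1/\xi)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the case $a=\delta_r$.}
Choose an order $\prec$ on $W$ in which $r$ is first and every other node has a link from an earlier one. For $b$ supported on $W$ put
$$
f_i(b)=\sum_{j\prec i}p_{ij}b_j,\qquad s_r(b)=b_r,\qquad s_i(b)=1-\frac{b_i}{f_i(b)}\quad(i\ne r).
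$$
When these numbers are defined, let $G(b)$ be the product of the $D_i(s_i(b))$, applied in the order $\prec$. For every vector $Y$,
\begin{equation}\label{eq:act}
D_i(s)AY=A\big(Y+(s-1)(AY)_i\,\delta_i\big).
\end{equation}
The first factor of $G(b)$ therefore maps $A\delta_r$ to $A(b_r\delta_r)$. If $i\ne r$ and $Y$ is the restriction of $b$ to the nodes before $i$, then $(AY)_i=-f_i(b)$, so the factor of node $i$ adds $b_i\delta_i$ to $Y$. Hence
\begin{equation}\label{eq:sweep}
G(b)A\delta_r=Ab .
\end{equation}

From now on $b$ is the restriction of $A^{-1}\one$ to $W$. For $i\in W$ we have
\begin{equation}\label{eq:super}
b_i\ge1+\sum_{j\in W}p_{ij}b_j .
\end{equation}
Thus $0<f_i(b)<b_i$ for $i\neq r$, and all $s_i(b)$ are defined and nonzero. The inverse $G(b)^{-1}$ is the product of the $D_i(1/s_i(b))$ in the opposite order.

By \eqref{eq:act}, $G(b)Aw=Aw'$ for some $w'$ supported on $W$. For small $\theta>0$ write
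$$
G(b)^{-1}G(b+\theta w')=I_d+\theta Q_\theta .
$$
The matrix $Q_\theta$ stays bounded as $\theta\to0$. By \eqref{eq:sweep}, $Q_\theta A\delta_r=Aw$, that is, $Q_\theta E_r=Aw\delta_r^\top$. With $\bar E=I_d-E_r$ we obtain
\begin{align*}
D_r(\theta)(I_d+\theta Q_\theta)D_r(1/\theta)
&=I_d+(\bar E+\theta E_r)Q_\theta(E_r+\theta\bar E)\\
&=I_d+\bar EAw\delta_r^\top+O(\theta).
\end{align*}
Let $\gamma=(Aw)_r$. Since $E_rAw\delta_r^\top=\gamma E_r$ and $E_r\bar E=0$,
\begin{equation}\label{eq:word}
D_r(1+\gamma)\,D_r(\theta)\,G(b)^{-1}G(b+\theta w')\,D_r(1/\theta)=I_d+Aw\delta_r^\top+O(\theta).
\end{equation}
Each node occurs at most $5$ times on the left.

\emph{Step 2: the case $w=\delta_r$.}
Step 1 did not use the column sums of $P$. It therefore applies to $P^\top$, for which $r$ is a source of $S$, and approximates $I_d+A^\top a\delta_r^\top$. The map $T\mapsto AT^\top A^{-1}$ reverses products and sends $I_d+(s-1)A^\top J_i$ to $D_i(s)$. It sends $I_d+A^\top a\delta_r^\top$ to $I_d+A\delta_ra^\top$, as required.

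\emph{Step 3: the general case.}
Let $\tau=a^\top A\delta_r$. Adding $\pm\zeta\delta_r$ to $a$, with $\zeta>0$ as small as we wish, we may assume $|\tau|\ge\zeta$. The two matrices
$$
U=I_d+A\delta_r(a-\delta_r)^\top,\qquad U^{-1}=I_d-\tau^{-1}A\delta_r(a-\delta_r)^\top
$$
are covered by Step 2. We have $\delta_r^\top U=a^\top$, and $UAw=Aw''$ with $w''\in w+\R\delta_r$. Therefore
$$
I_d+Awa^\top=U^{-1}\,(I_d+Aw''\delta_r^\top)\,U,
$$
and the middle factor is covered by Step 1. This uses at most $15$ factors $D_i(s)$ per node, hence at most $30$ diffusions.

\emph{Step 4: the size of the blocks.}
Call a quantity \emph{moderate} if its norm is at most $\Gamma^C$. In Step 1, $b$ is moderate, $b_i\ge1$ on $W$, and $f_i=f_i(b)\ge p_{\min}$ for $i\ne r$. The step of a node $i\ne r$ is $\alpha_i=b_i/f_i$ in $G(b)$, and $\alpha_i=b_i/(b_i-f_i)$ in $G(b)^{-1}$. In both products it is positive and moderate, and by \eqref{eq:super}
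$$
\alpha_i\sum_{j\text{ applied before }i}p_{ij}b_j\le b_i .
$$
Apply a block of either product, without the factor of $r$, to a fluid $F$. The amount diffused by $i$ is $h_i=\alpha_i(F_i+\sum_jp_{ij}h_j)$, where $j$ ranges over the earlier nodes of the block. So
$$
|h_i|/b_i\le\alpha_i|F|+\max_{j\text{ earlier}}|h_j|/b_j ,
$$
and $|h_i|\le Nb_i|F|\max_j\alpha_j$ by induction. The resulting fluid is $F-Ah$, and the factors of $r$ are moderate. Hence all blocks of $G(b)$ and $G(b)^{-1}$ are moderate, and so is $w'=A^{-1}G(b)Aw$.

For $\theta$ below a fixed power of $1/\Gamma$, each $s_i(b+\theta w')$ differs from $s_i(b)$ by $\theta$ times a moderate number. By \eqref{eq:pert}, $Q_\theta$ and the blocks of $G(b+\theta w')$ are moderate, uniformly in such $\theta$. The constant in the $O(\theta)$ of \eqref{eq:word} is then moderate, and we can take for $\theta$ a fixed power of $1/\Gamma$. All blocks of \eqref{eq:word} are now moderate.

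The same estimates hold for $P^\top$, and the map of Step 2 multiplies norms by a moderate factor. In Step 3 we take for $\zeta$ a fixed power of $1/\Gamma$, and use Steps 1 and 2 with $\Gamma$ replaced by a fixed power of itself. Splitting the factors with $s>1$ adds at most one moderate factor at each end of a block.
\end{proof}

\subsection{Partial diffusions and merging}
We now spread a unit of fluid from each of $k$ nodes. We want the histories to overlap little, and the final fluids to overlap so much that they can all be sampled using about $k/2$ nodes. The symbol $\partial$ stands for lost fluid, and $\delta_\partial=0$. Put
$$
K=1+\frac{\log(16N)}{\log(17/16)} .
$$

\begin{theorem}\label{th:merge}
Assume (H), and let $Z$ be a set of $k\ge1$ nodes. There are vectors $w_z,q_z\ge0$ for $z\in Z$, and a random map $\phi:Z\to\{1,\dots,N,\partial\}$, such that:
\begin{enumerate}
\item[(a)] $Aw_z=\delta_z-q_z$, $|q_z|\le1$ and $|w_z|\le\|A^{-1}\|$;
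\item[(b)] each node of $\supp(w_z+q_z)$ is the end of a path from $z$, possibly trivial, whose other nodes lie in $\supp w_z$;
\item[(c)] each node lies in at most $K$ of the sets $\supp w_z$;
\item[(d)] $\mathbb E\,\delta_{\phi(z)}=q_z$, and the expected size of $\phi(Z)\setminus\{\partial\}$ is at most $k/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $z$ and a vector of capacities $c>0$. Start from the fluid $\delta_z$, visit the nodes cyclically, and diffuse at node $i$ only the excess $\max(F_i-c_i,0)$. These are partial diffusions in the sense of \cite{hb}. The fluid stays nonnegative, with total at most $1$. The history increases and equals $A^{-1}(\delta_z-F)\le A^{-1}\delta_z$. So the history and the fluid converge, to limits $w_z$ and $q_z$ that satisfy (a). Fluid reaches a new node only from a node that has diffused, which gives (b). The excesses tend to zero, and a node that has diffused never falls below its capacity. Hence
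\begin{equation}\label{eq:full}
q_z\le c,\qquad(q_z)_i=c_i\ \text{ for }i\in\supp w_z .
\end{equation}

Start with $c=\one/(16N)$ and treat the nodes of $Z$ one after another. For each $z$, construct $(w_z,q_z)$ with the current capacities, then multiply $c_i$ by $17/16$ for all $i\in\supp w_z$. By \eqref{eq:full}, the capacities about to be multiplied sum to at most $1$. In particular each of them is at most $1$, which proves (c). Also, each $z$ adds at most $1/16$ to $|c|$. The final vector $c$ thus satisfies
$$
|c|\le(k+1)/16\le k/8,\qquad q_z\le c\ \text{ for all }z\in Z .
$$

Give each node $i$ an independent Poisson process of points $(t,u)$, of unit intensity on $(0,\infty)\times(0,c_i]$. We call $t$ the time of the point, and say that $z$ accepts it if $u\le(q_z)_i$. Give each $z$ also an independent exponential clock of rate $1-|q_z|$. Let $\phi(z)$ be the node of the first point accepted by $z$, or $\partial$ if its clock rings earlier.

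The rates seen by $z$ sum to $1$. So $\phi(z)=i$ with probability $(q_z)_i$, and $z$ is undecided at time $2$ with probability $\exp(-2)$. The size of $\phi(Z)\setminus\{\partial\}$ is at most the number of points with $t\le2$ plus the number of $z$ undecided at time $2$. Its expectation is at most $2|c|+k\exp(-2)\le k/2$.
\end{proof}

Iterating this construction decomposes the identity.

\begin{theorem}\label{th:dec}
Assume (H), and let $L\ge1$. There is a random family of at most $LN$ matrices $T=Awa^\top$, each with sets $W,S$ as in Theorem~\ref{th:rank} and with $|w|,|a|\le\Lambda$, such that:
\begin{enumerate}
\item[(a)] each node lies in $W\cup S$ for at most $CL^2\log N$ members of the family;
\item[(b)] $\|\sum_T\abs(T)\|\le2L$;
\item[(c)] $\sum_TT=I_d-R_L+\sum_{l=0}^{L-1}\Xi_l$, where $\mathbb P(R_L\ne0)\le N2^{-L}$ and the $\Xi_l$ are martingale differences with $\|\Xi_l\|\le2$.
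\end{enumerate}
\end{theorem}

\begin{proof}
Let $Z_0$ be the set of all nodes and $R_0=I_d$. For $l=0,\dots,L-1$, apply Theorem~\ref{th:merge} to $Z_l$ with fresh randomness, obtaining $w_{l,z}$, $q_{l,z}$ and $\phi_l$. (There is nothing to construct if $Z_l$ is empty.) Put $Z_{l+1}=\phi_l(Z_l)\setminus\{\partial\}$, and form $R_{l+1}$ from $R_l$ by replacing each column $\delta_z$ by $\delta_{\phi_l(z)}$. Every column of $R_l$ is then either $0$ or $\delta_z$ with $z\in Z_l$.

Let $a_{l,z}^\top$ be row $z$ of $R_l$. The family consists of
$$
T_{l,z}=Aw_{l,z}a_{l,z}^\top=(\delta_z-q_{l,z})\,a_{l,z}^\top,\qquad0\le l<L,\quad z\in Z_l .
$$
For fixed $l$, the $a_{l,z}$ are indicators of disjoint sets, and $|\delta_z-q_{l,z}|\le2$. This gives (b).

Let $\mathbb E_l$ denote expectation given $\phi_0,\dots,\phi_{l-1}$. By Theorem~\ref{th:merge}(d),
$$
\sum_{z\in Z_l}T_{l,z}=R_l-\mathbb E_lR_{l+1}=R_l-R_{l+1}+\Xi_l,\qquad\Xi_l=R_{l+1}-\mathbb E_lR_{l+1}.
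$$
Summing over $l$ gives (c), because the expected size of $Z_L$ is at most $N2^{-L}$.

It remains to define the sets. By Theorem~\ref{th:merge}(b), $z$ is a source of $W_{l,z}=\{z\}\cup\supp w_{l,z}$. If $\phi_l(z)\neq\partial$, choose a path from $z$ to $\phi_l(z)$ as in that statement, and let $\Pi_{l,z}\subset\supp w_{l,z}$ be its set of nodes other than the end. Put
$$
S_{0,z}=\{z\},\qquad S_{l+1,z'}=\{z'\}\cup\bigcup_{z:\,\phi_l(z)=z'}\big(S_{l,z}\cup\Pi_{l,z}\big).
$$
By induction, $z$ is a sink of $S_{l,z}$ and $a_{l,z}$ is supported on $S_{l,z}$. Each $z\in Z_l$ contributes to at most one set of level $l+1$. So, by Theorem~\ref{th:merge}(c), a node lies in at most $1+l(K+1)$ sets $S_{l,z}$ and at most $K+1$ sets $W_{l,z}$ of level $l$. Summing over $l$ gives (a).
\end{proof}

\subsection{Schedules of polylogarithmic load}
The martingale term above is not small in operator norm. However, its effect on a fixed row vector averages out over independent copies, and this is enough.

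\begin{theorem}\label{th:core}
Assume (H), and let $0<\varepsilon<1$. There is a schedule of load at most $C\log^5N\,\log(N/\varepsilon)$ whose operator has norm at most $\varepsilon$, and all of whose blocks have norm at most $\Lambda^C$.

For $0<\beta\le1$, the same holds with all steps in $[0,2+\beta]$, if the bound on the load is multiplied by $C\beta^{-1}\log\Lambda$.
\end{theorem}

\begin{proof}
For a large absolute constant $C_0$, put
$$
L=\lceil C_0\log N\rceil,\quad\eta=\frac1{64L^2},\quad\lambda=1-\frac\eta2,\quad\nu=\Big\lceil\frac2\eta\log(4N^2)\Big\rceil .
$$

\emph{Step 1: one round.}
Draw a family from Theorem~\ref{th:dec}. Let $M$ be the product of its matrices $I_d-\eta T$, in any fixed order. In the expansion of this product, the sum of the terms of degree $k$ is bounded entrywise in absolute value by $(\eta\sum_T\abs(T))^k$. Its norm is thus at most $(2L\eta)^k$. The same bound holds for the blocks of $M$, which therefore have norm at most $2$. Moreover,
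\begin{equation}\label{eq:round}
M=(1-\eta)I_d+\eta R_L-\eta\sum_l\Xi_l+\Delta,\qquad\|\Delta\|\le8L^2\eta^2=\frac\eta8 .
\end{equation}

\emph{Step 2: independent rounds.}
Take independent copies $M_1,\dots,M_\nu$, and mark the objects of round $s$ by a superscript $(s)$. Fix a node $i$ and consider the row vectors $y_t=\delta_i^\top M_1\cdots M_t$. Write $|y|_\infty$ for the largest absolute entry of $y$, so that $|yT|_\infty\le|y|_\infty\|T\|$. We show that, with high probability,
\begin{equation}\label{eq:decay}
|y_t|_\infty\le2\lambda^t\qquad(0\le t\le\nu).
\end{equation}
Let $\tilde y_s=y_s$ if $|y_s|_\infty\le2\lambda^s$, and $\tilde y_s=0$ otherwise. Put
$$
g_t=\eta\sum_{s=1}^t\sum_{l=0}^{L-1}(1-\eta)^{t-s}\,\tilde y_{s-1}\Xi_l^{(s)} .
$$
For fixed $t$, each entry of $g_t$ is a sum of martingale differences, in the lexicographic order of $(s,l)$. The term $(s,l)$ is at most $4\eta(1-\eta)^{t-s}\lambda^{s-1}$ in absolute value. The squares of these bounds have sum
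$$
\Sigma\le\frac{16\eta^2L\,\lambda^{2t}}{\lambda^2-(1-\eta)^2}\le32\eta L\lambda^{2t}=\frac{\lambda^{2t}}{2L}.
$$
By Azuma's inequality \cite{azuma}, such a sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2\Sigma))$. Hence
$$
\mathbb P\big(|g_t|_\infty>\lambda^t/2\big)\le2N\exp(-L/4).
$$

Suppose that $|g_t|_\infty\le\lambda^t/2$ and $R_L^{(t)}=0$ for all $1\le t\le\nu$. If \eqref{eq:decay} holds before time $t$, then \eqref{eq:round} gives
$$
y_t=(1-\eta)^ty_0-g_t+\sum_{s=1}^t(1-\eta)^{t-s}y_{s-1}\Delta^{(s)} .
$$
Since $\sum_{s=1}^t(1-\eta)^{t-s}\lambda^{s-1}\le2\lambda^t/\eta$, the three terms have norms at most $\lambda^t$, $\lambda^t/2$ and $\lambda^t/2$. So \eqref{eq:decay} follows by induction.

We apply this argument to every node $i$ and from every starting round. The total probability of failure is at most
$$
2\nu^2N^2\exp(-L/4)+\nu N2^{-L}.
$$
As $\nu=O(L^3)$, this is below $1/2$ for all $N\ge2$ when $C_0$ is large enough. Fix an outcome with no failure. A product of $t$ consecutive rounds then has norm at most $2N\lambda^t$. In particular,
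$$
\|M_1\cdots M_\nu\|\le\frac1{2N}.
$$
This product has $k\le\nu LN$ factors $I_d-\eta T$. A block of these factors consists of whole rounds and at most two partial rounds, so its norm is at most $8N$.

\emph{Step 3: the schedule.}
Replace each factor by the schedule of Theorem~\ref{th:rank}, with $\xi=1/(256kN^3)$, and run these schedules from the rightmost factor to the leftmost. We call the result a \emph{period}. By \eqref{eq:pert}, each block of factors changes by at most $1/(2N)$, so the operator of a period has norm at most $1/N$. By Theorem~\ref{th:dec}(a), its load is at most $C\nu L^2\log N\le C\log^6N$.

Repeating the period $\lceil\log(1/\varepsilon)/\log N\rceil$ times gives the required norm and load. A block of the resulting schedule consists of whole periods, at most two blocks of whole factors, and at most two blocks of the schedules of Theorem~\ref{th:rank}. For the latter, $\Gamma\le\Lambda^C$. So every block has norm at most $\Lambda^C$.

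\emph{Step 4: bounded steps.}
Each diffusion $D_i(s)$ of the schedule is a block and has the eigenvalue $s$, so $|s|\le\Lambda^C$. If $s\ge-1$, its step is at most $2$. Otherwise, let $m$ be the least odd integer with $m\ge\log|s|/\log(1+\beta)$, and replace $D_i(s)$ by $m$ copies of $D_i(-|s|^{1/m})$. Their steps lie in $[2,2+\beta]$, and $m\le C\beta^{-1}\log\Lambda$. A block of these copies is $D_i(s')$ with $|s'|\le|s|$, so the bound on all blocks persists with a larger $C$.
\end{proof}

We now remove (H).

\begin{theorem}\label{th:main}
Let $P\ge0$ be $\sigma_v$-decreasing, and let $0<\varepsilon<1$. There is a schedule, depending only on $P$, $v$ and $\varepsilon$, of load at most
$$
C\log^5N\,\log(N/\varepsilon),
$$
whose final fluid satisfies $|F_n|_v\le\varepsilon|B|_v$ for every real $B$ for which \eqref{eq:main} has a solution.
\end{theorem}

\begin{proof}
Conjugation by $\operatorname{diag}(v)$ fixes every $J_i$, so we may assume $v=\one$. Call a strongly connected component \emph{conservative} if the restriction of $P$ to it has all column sums equal to $1$. Each conservative component carries a fixed vector of $P$ that is positive on it and zero elsewhere.

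Let $O$ consist of one node from each conservative component, and let $V$ be the set of the other nodes. The restriction of $P_{VV}$ to a component is either irreducible with some column sum below $1$, or a proper principal submatrix of an irreducible stochastic matrix. Hence $\rho(P_{VV})<1$.

Dividing column $j$ of $A_{VV}$ by $1-p_{jj}>0$ gives an invertible matrix $I_d-P'$. Here $P'\ge0$ has zero diagonal and column sums at most $1$, so it satisfies (H). A diffusion of $P'$ at $j$ with step $\alpha$ is the diffusion of $P_{VV}$ with step $\alpha/(1-p_{jj})$. We never diffuse the nodes of $O$, so their fluid has no effect on $V$. Theorem~\ref{th:core} therefore gives a schedule of the stated load with $|(F_n)_V|\le\varepsilon|B|/2$. (If $V$ has fewer than two nodes, at most one diffusion is needed.)

If \eqref{eq:main} has a solution, then $F_n=B-AH_n=AY$ for some $Y$. Subtracting multiples of the fixed vectors above, we may take $Y_O=0$. Then
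$$
(F_n)_O=-P_{OV}A_{VV}^{-1}(F_n)_V .
$$
Since $\one^\top P_{OV}\le\one^\top A_{VV}$, the nonnegative matrix $P_{OV}A_{VV}^{-1}$ has column sums at most $1$. Thus $|F_n|\le2|(F_n)_V|\le\varepsilon|B|$.
\end{proof}

The construction also allows entries of both signs.

\begin{theorem}\label{th:signed}
The conclusion of Theorem~\ref{th:main} holds for every real matrix $P$ such that $\abs(P)$ is $\sigma_v$-decreasing and $\rho(\abs(P))<1$.
\end{theorem}

\begin{proof}
The same two scalings reduce to the case where $\abs(P)$ satisfies (H), because $1-p_{jj}\ge1-|p_{jj}|>0$. We do not need the bound on blocks in Theorem~\ref{th:rank}. Steps 1--3 of its proof only need a vector $b$ with $b_r\neq0$ and with $f_i(b)\notin\{0,b_i\}$ for $i\neq r$. These conditions exclude finitely many hyperplanes, so such a $b$ exists.

Apply Theorem~\ref{th:merge} to $\abs(P)$, obtaining $\bar w_z$, $\bar q_z$ and $\phi$. For each $z$, let $\bar x=\bar w_z+\bar q_z$, and let $\Theta$ be diagonal with entries $(\bar w_z)_i/\bar x_i$, where $0/0=0$. Then $\bar x=\delta_z+\abs(P)\Theta\bar x$. Put
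$$
x=(I_d-P\Theta)^{-1}\delta_z,\qquad w_z=\Theta x,\qquad q_z=x-w_z .
$$
We have $Aw_z=\delta_z-q_z$ and $\supp w_z\subset\supp\bar w_z$. The Neumann series gives $\abs(x)\le\bar x$, so $\abs(q_z)\le\bar q_z$.

In the proof of Theorem~\ref{th:dec}, define the sets using $\bar w_z$. When $\phi_l(z)=i\neq\partial$, replace a column $\mu\delta_z$ of $R_l$ by $\mu\,((q_z)_i/(\bar q_z)_i)\,\delta_i$; when $\phi_l(z)=\partial$, replace it by $0$. The coefficients stay in $[-1,1]$, and the new column has conditional mean $\mu q_z$. So (a), (b) and (c) of Theorem~\ref{th:dec} still hold. The estimates of the operator norm and of the load in Theorem~\ref{th:core} are unchanged.
\end{proof}

Large steps cannot be avoided in Theorem~\ref{th:main}. In Theorem~\ref{th:core}, neither the condition $\beta>0$ nor the factor $\log\Lambda$ can be removed.

\begin{theorem}\label{th:lower}
Let $N=2$, $p_{11}=p_{22}=0$ and $p_{12}=p_{21}=1-1/\kappa$ with $\kappa\ge2$, so that $\Lambda=\kappa$. Suppose that a schedule of length $n$ has an operator of norm at most $1/2$. Then:
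\begin{itemize}
\item if all steps are at most $1$, $n\ge\kappa/2$;
\item if all steps are at most $2$, $n\ge\sqrt{\kappa/8}$;
\item if all steps are at most $\bar\alpha\ge2$, $n\ge\log(\kappa/2)/\log(2\bar\alpha)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $B=\one$. Then $\sigma(F_n)=2-\sigma(H_n)/\kappa\le1$, so $\sigma(H_n)\ge\kappa$.

In the first case $|F_k|\le2$ for all $k$, so each diffusion adds at most $2$ to $\sigma(H)$.

In the second case, $F^\top A^{-1}F$ starts at $2\kappa$, and a diffusion at $i$ decreases it by $\alpha(2-\alpha)F_i^2\ge0$. By the Cauchy--Schwarz inequality, $F_i^2\le F^\top A^{-1}F$. So each diffusion adds at most $2\sqrt{2\kappa}$ to $\sigma(H)$.

In the third case $|F_k|\le2(2\bar\alpha)^k$, so $\sigma(H_n)\le2(2\bar\alpha)^n$.
\end{proof}

\begin{remark}\label{rem:prep}
The schedule is constructive. Each pair $(w_z,q_z)$ solves a linear complementarity problem with the M-matrix $A$, which takes at most $N$ linear solves \cite{chandra}. The random choices succeed with probability at least $1/2$. This preparation costs more than solving one system, and the constants are large, so we make no claim about practical running times.
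\end{remark}

\subsection{Application to DI$+$ and PageRank}
DI$+$ looks for a fixed vector of $P$ by diffusing $B=PX_0-X_0$, with $X_0=e=\one/N$ in \cite{hb}. The vector $X_n=X_0+H_n$ then satisfies $PX_n-X_n=F_n$.

\begin{theorem}
Let $P\ge0$ satisfy $v^\top P=v^\top$ with $v>0$; it may be periodic or reducible. There is a schedule of load at most $C\log^6N$ whose repetition gives, for every $X_0$ and after $k$ periods,
$$
|PX_n-X_n|_v\le N^{-k}\,|PX_0-X_0|_v .
$$
The sequence $X_n$ converges to a fixed vector of $P$, which is nonnegative and nonzero if $X_0>0$.
\end{theorem}

\begin{proof}
Use Theorem~\ref{th:main} with $\varepsilon=1/N$. The fluid stays in the range of $A$, so the estimate applies to each period. The change of $H$ during any part of a period is at most a fixed multiple of the norm of the fluid at its start. Hence $X_n$ converges, and its limit is fixed by $P$.

The set $O$ of the proof of Theorem~\ref{th:main} is nonempty because $\rho(P)=1$, and the limit agrees with $X_0$ on $O$. Since $A_{VV}$ is invertible, a fixed vector is determined by its values on $O$. For $X_0>0$, the limit is therefore a combination, with positive coefficients, of the fixed vectors of the conservative components.
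\end{proof}

\begin{remark}
For PageRank, $P$ is $d<1$ times a column-stochastic matrix, and $B$ is $1-d$ times a probability vector. Then $|X-H_n|\le|F_n|/(1-d)\le\varepsilon$. So, for a given graph and a given $d$, one schedule computes every personalized PageRank vector with $\ell^1$ error at most $\varepsilon$. The bound on its load does not depend on $d$.
\end{remark}

\begin{remark}
Suppose that $P\ge0$, $\rho(P)<1$ and $Pu\le u$ with $u>0$, as in discounted policy evaluation. A diffusion multiplies the error $X-H$ by $I_d-\alpha J_iA$, which is the transpose of a diffusion operator of $P^\top$. Running the schedule of $(P^\top,u)$ backwards therefore gives
$$
\max_i|(X-H_n)_i|/u_i\le\varepsilon\max_i|X_i|/u_i .
$$
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For every $\sigma_v$-decreasing nonnegative matrix, a precomputed sequence of diffusions with unrestricted steps halves the residual of all solvable systems, at the cost of polylogarithmically many matrix-vector products. With steps at most $2$, a power of the condition number is necessary in the worst case. We leave open the best power of $\log N$, and whether such a sequence can be prepared in nearly linear time.

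\begin{thebibliography}{99}
\bibitem{ap} J. Altschuler and P. Parrilo. Acceleration by stepsize hedging I: multi-step descent and the silver stepsize schedule. arXiv:2309.07879, 2023.
\bibitem{aafpw} J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. \emph{J. ACM} 44, 1997.
\bibitem{rlgl} K. Avrachenkov, P. Brown and N. Litvak. Red Light Green Light method for solving large Markov chains. arXiv:2008.02710, 2020.
\bibitem{agl} K. Avrachenkov, L. Gregoris and N. Litvak. Computing stationary distribution via Dirichlet-energy minimization by coordinate descent. arXiv:2603.06391, 2026.
\bibitem{azuma} K. Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Math. J.} 19, 1967.
\bibitem{bc} M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. \emph{SIAM J. Comput.} 21, 1992.
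\bibitem{biz} K. Bringmann, C. Ikenmeyer and J. Zuiddam. On algebraic branching programs of small width. \emph{J. ACM} 65, 2018.
\bibitem{chandra} R. Chandrasekaran. A special case of the complementary pivot problem. \emph{Opsearch} 7, 1970.
\bibitem{ckk} M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. arXiv:1811.10722, 2018.
\bibitem{hong} D. Hong. D-iteration method or how to improve Gauss-Seidel method. arXiv:1202.1163, 2012.
\bibitem{hb} D. Hong and G. Burnside. Note on the equations of diffusion operators associated to a positive matrix. arXiv:1206.3932, 2012.
\bibitem{dip} D. Hong and P. Jacquet. Optimizing the eigenvector computation algorithm with diffusion approach. arXiv:1206.3177, 2012.
\bibitem{kt} J. Kleinberg and \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{J. ACM} 49, 2002.
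\bibitem{lp} L. Levine and Y. Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. \emph{Potential Anal.} 30, 2009.
\bibitem{lw} L. Lov\'asz and P. Winkler. Efficient stopping rules for Markov chains. \emph{STOC}, 1995.
\bibitem{ps} R. Peng and Z. Song. Sparsified block elimination for directed Laplacians. arXiv:2111.10257, 2021.
\bibitem{st} D. A. Spielman and S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. \emph{STOC}, 2004.
\bibitem{ym} X. Yang and R. Mittal. Acceleration of the Jacobi iterative method by factors exceeding 100 using scheduled relaxation. \emph{J. Comput. Phys.} 274, 2014.
\bibitem{young} D. Young. Iterative methods for solving partial difference equations of elliptic type. \emph{Trans. Amer. Math. Soc.} 76, 1954.
\end{thebibliography}

\end{document}
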